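# Nearest Neighbours and Patterns for Lists: Characterisations and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of lists can be described by a pattern, or by finitely many labelled examples together with a distance. We determine when both kinds of description can define the same set, for the $k$-nearest-neighbour majority rule and the edit distance with insertions and deletions. If ties are broken by a priority order on the examples, the definable sets are exactly the Boolean combinations of subsequence patterns such as $*b*c*$. If ties must never affect the result, or always favour one class, we characterise the definable sets by a boundedness condition on edit paths, and one neighbour is as expressive as many. Our main result is that in both of these cases it is undecidable whether a regular language is definable. This holds over every alphabet with at least two symbols, even for Boolean combinations of subsequence patterns. The number of examples needed by a tie-free 1-nearest-neighbour description has no computable bound in the size of an automaton for the language.

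**Keywords:** nearest neighbours, edit distance, list patterns, piecewise testable languages, undecidability

## 1 Introduction

Distance-based methods classify an object by comparing it with stored examples. They apply to any datatype that has a distance, but they return no description of the concept they have learnt. Symbolic methods return a pattern, which may bear no relation to the distance.

Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [4] study this gap for lists under the edit distance with insertions and deletions. They observe that regular patterns such as $*a$ disagree with this distance, and they construct operators whose patterns cover the lists lying between the examples. They also state two wider aims: turning the output of a distance-based method into a symbolic model, and finding richer families of regular languages that agree with the distance.

We pursue these aims under an exact notion of agreement. Instead of asking that a pattern cover intermediate lists, we ask that it classify every list as the nearest-neighbour rule does. For instance, take the list $a$ as the only positive example and the empty list as the only negative one. A list is closer to the positive example precisely when it matches $*a*$. On the other hand, we will see that no finite sample yields $*a$. Which patterns come from samples, and can we recognise them?

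The answer depends on the treatment of ties. If the examples carry a priority order, an elementary argument identifies the definable languages with the piecewise testable languages of Simon [13] (Theorem 1). Such an order, however, stores information that the distance does not provide. If ties must be irrelevant, or always go to one class, the definable languages are those for which a quantity that we call the *gain* of an edit path is bounded (Theorem 2). Our main result is that this property of regular languages is undecidable (Theorem 3). So every sample can be translated into a pattern, but under these two conventions no algorithm recognises the patterns that can be translated back.

Representing formal languages by examples goes back to Jantke and Lange [8] and to Globig et al. [5], who show that every indexable class is representable when the similarity measure may be designed for the purpose. Here the distance is prescribed. Becerra-Bonache et al. [1] study balls under the edit distance, which are finite languages. Kontorovich, Cortes and Mohri [9] show that piecewise testable languages are linearly separable with a subsequence kernel. Our tie-free notion for one neighbour is that of Hajnal, Liu and Turán [6], studied further by DiCicco, Podolskii and Reichman [3]. Both papers apply the triangle inequality to adjacent points with opposite labels, as we do, and [3] describes $k$ neighbours through order statistics. Their domain is the finite Boolean cube, where a representation always exists and only its size is in question. We know of no earlier characterisation or undecidability result for nearest-neighbour representations under the edit distance.

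Section 2 fixes the setting. Section 3 gives the characterisations and examines the effect of allowing substitutions. Section 4 proves undecidability, and Section 5 lists some open problems.

## 2 Framework

### 2.1 Metric space and pattern language

Let $\Sigma$ be a finite alphabet containing two distinct symbols $a$ and $b$, and let $\lambda$ be the empty list. We write $u\sqsubseteq x$ if $u$ is a (not necessarily contiguous) subsequence of $x$. A *step* inserts or deletes one symbol, and a *path* is a finite sequence of consecutive steps. The distance $d(x,y)$ is the least length of a path from $x$ to $y$. Thus
$$d(x,y)=|x|+|y|-2\,\mathrm{lcs}(x,y),$$
where $\mathrm{lcs}$ is the length of a longest common subsequence. For vectors, $\|\cdot\|$ denotes the $\ell_1$ norm.

**Definition 1. (Subsequence pattern and piecewise testable language)** *The subsequence pattern of $u=u_1\dots u_r$ is $*u_1*\dots*u_r*$. It covers the lists $x$ with $u\sqsubseteq x$. A language is piecewise testable if it is a finite Boolean combination of sets covered by such patterns.*

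Write $x\sim_n y$ if $x$ and $y$ have the same subsequences of length at most $n$. A language is piecewise testable if and only if it is a union of $\sim_n$-classes for some $n$.

Besides standard facts on finite automata, we use two published results. Every subset of $\Sigma^*$ has finitely many $\sqsubseteq$-minimal elements (Higman [7]). The halting problem for deterministic two-counter machines started with empty counters is complete for the recursively enumerable sets (Minsky [11]).

### 2.2 Representation by examples

**Definition 2. (Nearest-neighbour classifier)** *A sample is a pair $(P,N)$ of disjoint finite sets of lists, the positive and the negative examples. Fix an odd $k\le|P|+|N|$ and a total order on $P\cup N$. On input $x$, the classifier sorts the examples by their distance to $x$, breaking ties by the order. It accepts $x$ if most of the first $k$ examples are positive.*

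**Definition 3. (Modes of representation)** *A language $L$ is representable*

- *with priorities, if it is the accepted set for some sample, some $k$ and some order;*
- *by default, if this holds for an order that puts all negative examples first;*
- *strictly, if for some sample and some $k$ it is the accepted set under every order.*

Resolving ties in favour of the positive class amounts to representing the complement by default.

Put $k=2m-1$, and let $d_m(x,P)$ be the $m$-th smallest distance from $x$ to an element of $P$, or $\infty$ if $|P|<m$. The classifier accepts when the $m$-th positive example precedes the $m$-th negative one. Hence a sample represents $L$ by default if and only if
$$L=\{x: d_m(x,P)<d_m(x,N)\}. \tag{1}$$
It represents $L$ strictly if and only if, in addition, the two distances in (1) are never equal.

## 3 Representable Languages of Lists

### 3.1 Representation with priorities

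**Theorem 1.** *A language is representable with priorities if and only if it is piecewise testable. One can take $k=1$, and the translations between samples and Boolean combinations of patterns are effective.*

*Proof.* Let $n$ bound the lengths of the examples. Sorting the examples $e$ by $d(x,e)$ is the same as sorting them by $|e|-2\,\mathrm{lcs}(x,e)$. These numbers are determined by the tests $u\sqsubseteq x$ with $|u|\le n$. So acceptance is a computable Boolean function of these tests.

Conversely, let $L$ be a Boolean combination of tests $u_1\sqsubseteq x,\dots,u_r\sqsubseteq x$, and put $n=\sum_i|u_i|$. Take all lists of length at most $n$ as examples, labelled according to $L$. Order them by decreasing number of tests passed.

A list of length at most $n$ is its own nearest example. If $|x|>n$, the nearest examples are the subsequences of $x$ of length $n$. None of them passes a test that $x$ fails. At least one passes every test that $x$ passes: choose one occurrence of each $u_i\sqsubseteq x$ and extend the chosen positions to $n$ positions. The first nearest example therefore passes exactly the same tests as $x$, and has the same label. ∎

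*Example 1.* We have $(ab)^na\sim_n(ab)^nb$ for every $n$. Hence the set of lists ending in $a$, which is the pattern $*a$ discussed in [4], is not representable in any mode.

### 3.2 Strict and default representation

For the other two modes, we measure how fast a list can grow when some steps across the border of $L$ cost nothing.

**Definition 4. (Price and gain)** *Fix a language $L$. In the default mode, a step is free if it enters $L$ from its complement. In the strict mode, a step is free if it enters or leaves $L$. The price of a path is the number of its steps that are not free. The gain of a path from $x$ to $y$ is $|y|-|x|$ minus its price.*

Gain is additive along a path. A free step has gain at most 1, and any other step has gain at most 0.

**Theorem 2.** *Let $L\subseteq\Sigma^*$, and fix the strict or the default mode. The following are equivalent:*

1. *$L$ is representable;*
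2. *the gains of all paths have a common upper bound;*
3. *$L$ is representable with $k=1$.*

*Proof.* Clearly 3 implies 1.

Assume 1. If $L$ or its complement is empty, no step is free and 2 holds. Otherwise both distances in (1) are finite, and each changes by at most 1 in a step. Put $f(x)=\min\{d_m(x,P),d_m(x,N)\}$. For a step from $x\notin L$ to $y\in L$,
$$f(y)=d_m(y,P)\le d_m(y,N)-1\le d_m(x,N)=f(x).$$
In the strict mode, the symmetric argument applies to steps that leave $L$. So along any path $f$ increases by at most the price. Since $|x|-f(x)$ is bounded in absolute value by the length of the longest example, 2 follows.

Assume 2, with bound $C$. Now let $f(x)$ be the least price of a path from $\lambda$ to $x$, and put $g(x)=|x|-f(x)$. Then $0\le g\le C$. An insertion never decreases $g$, and an insertion that enters $L$ increases it. Hence the function
$$G(x)=\begin{cases}2g(x)&\text{if }x\in L,\\ 2g(x)+1&\text{if }x\notin L\end{cases}$$
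is monotone with respect to $\sqsubseteq$ and takes finitely many values. By Higman's lemma, some $n$ bounds the lengths of the minimal elements of all its level sets.

A list $x$ with $|x|>n$ thus has a proper subsequence with the same value of $G$. By monotonicity it has one, $x'$, of length $|x|-1$. This $x'$ has the same label as $x$, and $f(x')=f(x)-1$.

Let $S=\{x:f(x)\le n\}$. This set is finite and contains all lists of length at most $n$. Take $P=S\cap L$ and $N=S\setminus L$. Elements of $S$ are classified correctly, so let $x\notin S$. Repeating the deletion above, we reach an example with the label of $x$ in $f(x)-n$ steps.

Every path from an example to $x$ has price at least $f(x)-n$. So the example just found is a nearest one, and a shortest path from any nearest example to $x$ has no free step. In the strict mode, it follows that all nearest examples have the label of $x$. In the default mode, it follows that all of them are positive when $x\in L$. When $x\notin L$, we have already found a negative one. This proves 3. ∎

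The next test for bounded gain needs a function defined only on $L$.

**Proposition 1.** *Put $\delta=2$ in the strict mode and $\delta=1$ in the default mode. Let $\varphi:L\to\mathbb Z$ be such that $|x|-\varphi(x)$ is bounded. Suppose that every path between lists $x,y\in L$ has length at least $|\varphi(x)-\varphi(y)|$, and at least $|\varphi(x)-\varphi(y)|+\delta$ if it visits a list outside $L$. Then $L$ is representable in that mode.*

*Proof.* A path that avoids $L$ has gain at most 0. Cut any other path at its visits to $L$. The parts before the first visit and after the last one each have gain at most 1. A part between consecutive visits is either a single step of price 1 or an excursion with exactly $\delta$ free steps. In both cases its price is at least the increase of $\varphi$, so its gain is at most the increase of $|x|-\varphi(x)$. These increases telescope, and Theorem 2 applies. ∎

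*Example 2.* Every disjunction of subsequence patterns is strictly representable. Indeed, only insertions enter such a language and only deletions leave it. The free steps of a path therefore have gains $+1$ and $-1$ alternately, and the total gain is at most 1.

*Example 3.* The three modes differ. Let $L=\{a^n,aba^n:n\ge0\}$. The path
$$a^n,\quad ba^n,\quad aba^n,\quad a^2ba^n,\quad a^{n+2}$$
has strict gain 2 and can be repeated, so $L$ is not strictly representable. It is representable by default: apply Proposition 1 with $\varphi$ counting the symbols $a$. An excursion must either edit another symbol, or change and later restore the number of symbols before $b$.

Now add the lists $a^3ba^n$ to $L$. The resulting language is still piecewise testable. However, the path $a^n,ba^n,aba^n,\dots,a^4ba^n,a^{n+4}$ has default gain 1 and can be repeated, so this language is representable only with priorities.

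### 3.3 Allowing substitutions

In this subsection only, we also allow substitutions at unit cost, and write $d'$ for the resulting distance. The first mode is unaffected, while the strict mode becomes trivial.

**Proposition 2.** *Under $d'$, a language is representable with priorities if and only if it is piecewise testable. It is strictly representable if and only if it is finite or cofinite.*

*Proof.* Give each example $e$ the score $|x|-d'(x,e)$. As a function of $x$, the score is monotone with respect to $\sqsubseteq$ and lies between $-|e|$ and $|e|$. By Higman's lemma, there is an $n\ge1$ such that all scores are constant on $\sim_n$-classes. So the accepted set is piecewise testable.

The converse construction in Theorem 1 works unchanged, because it has the same nearest examples under $d'$. Taking all lists up to a sufficiently large length also represents any finite or cofinite language strictly.

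Suppose that $L$ is strictly represented and that both $L$ and its complement are infinite. Take $n$ as above. Let $D(x)$ be the $m$-th largest score of a positive example minus the $m$-th largest score of a negative one. It is a nonzero integer whose sign gives the label of $x$.

By the pumping lemma, each of the two classes contains a list $u(z^{n+1})^{n|\Sigma|}v$ with $z\ne\lambda$. In each group $z^{n+1}$ in turn, substitute the first symbol of the last copy of $z$, so that the new symbols spell the alphabet $n$ times. Each substitution changes a list $x=yz^n\sigma y'$ into $x'=yz^n\sigma'y'$, where $\sigma$ occurs in $z$.

Since $z^n$ has every list of length at most $n$ over the symbols of $z$ as a subsequence, we have $x\sim_n yz^ny'\sqsubseteq x'$. Every score therefore increases by 0 or 1. So $D$ changes by at most 1 and keeps its sign.

Hence each class contains a list having all lists of length at most $n$ as subsequences. These two lists are $\sim_n$-equivalent, which is a contradiction. ∎

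## 4 Undecidability of Representation

We return to the distance $d$ and prove the main result.

**Theorem 3.** *Fix an alphabet with at least two symbols, and the strict or the default mode. Whether the language of a given finite automaton is representable under $d$ is undecidable; more precisely, the problem is complete for the recursively enumerable sets. The same holds when the language is given as a Boolean combination of subsequence patterns.*

We build a language whose border simulates a counter machine. The difficulty is that a path need not follow the simulation. It may run backwards, insert symbols with no loss of gain, or change the control state at a bounded price. Section 4.1 gives a system with an invariant that limits the effect of all these moves. Sections 4.2 and 4.3 transfer it to lists.

### 4.1 A counter system

Take a deterministic two-counter machine and add a third counter, which is incremented after every original instruction. Call the result $M$ and its counters $A_1,A_2,A_3$. Its instructions are increments, conditionals (jump if a counter is zero, and otherwise decrement it and jump) and *halt*. Let $T$ be the supremum of $A_1+A_2+A_3$ in the run from empty counters. Then $T$ is finite exactly when the machine halts, and in that case it bounds the running time of the original machine.

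We simulate $M$ within a budget, as is done for lossy machines [10]. We also lower the budget repeatedly, as in undecidability proofs for machines with insertion errors [12, 2].

The system has two *banks* of counters, $(A_1,A_2,A_3,R)$ and $(A_1',A_2',A_3',R')$. It has a state for each instruction of $M$, a further state $c$, and primed copies of all these states. In an unprimed state the unprimed bank is *active* and the other is *passive*. The *level* of a configuration is the sum of its active counters. The transitions from unprimed states are as follows.

1. At an increment of $A_i$, move a unit from $R$ to $A_i$ and continue as $M$ does. If $R=0$, go to $c$ instead.
2. At a conditional on $A_i$, either test $A_i=0$ or move a unit from $A_i$ to $R$, and continue as $M$ does.
3. At $c$, move a unit from some $A_i$ to $R$ and stay at $c$.
4. At $c$, test $A_1=A_2=A_3=0$, move a unit from $R$ to $R'$, and go to the first instruction of $M$.
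5. *(Swap)* At $c$, test that the whole active bank is zero, increment both $R'$ and $A_3'$, and go to $c'$.

The transitions from primed states are obtained by exchanging primed and unprimed names. A configuration is written $(q,n)$ with $n\in\mathbb N^8$.

**Proposition 3.** *(i) From any configuration at $c$ or $c'$ of level at most $T$, there is a run ending with its first swap. The run remains possible if units are added to the passive bank at any time.*

*(ii) If $T$ is finite, there is a function $h$ from configurations to $\{0,1\}$ such that*
$$F(q,n)=\max\{\|n\|-2h(q,n),\,T\}$$
*is preserved by every transition and satisfies $|F(q,n)-F(q,n')|\le\|n-n'\|$.*

*Proof.* Consider transitions 1 and 2, started at the first instruction with $A_1=A_2=A_3=0$ and $R=w$. They lead to $c$ if $w<T$, and to *halt* if $w\ge T$.

For (i), empty the $A_i$ using transition 3. If the level is positive, apply transition 4 and simulate $M$. This returns to $c$ with the level lowered by one. Repeat until the level is zero, and then swap. The passive bank is never tested or decremented.

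For (ii), let $H$ be the set of configurations of level $T$, at instruction states, from which transitions 1 and 2 lead to *halt* in zero or more moves. Put $h=1$ on $H$ and on all configurations of level greater than $T$, and $h=0$ elsewhere.

Transitions 1–4 preserve $\|n\|$, and they also preserve $h$:

- Transitions 1 and 2 preserve the level and are deterministic, so their source is in $H$ exactly when their target is.
- Transition 3 preserves the level and involves no element of $H$.
- For transition 4 from level $w+1$ to level $w$, each end has $h=1$ exactly when $w\ge T$.

The source $(c,n)$ of a swap has $h=0$, and its target has level $\|n\|+2$. If $\|n\|+2>T$, the target has $h=1$ and $F$ is unchanged. Otherwise $F=T$ at both ends.

Finally, adding a unit to a counter never decreases $h$. It therefore changes $\|n\|-2h$ by $\pm1$, which gives the last inequality. ∎

We write a transition as $t=(q,\alpha,Z,\beta,q')$. It takes $(q,u+\alpha)$ to $(q',u+\beta)$ for every $u\in\mathbb N^8$ that vanishes on the set $Z$ of tested counters. Here $\alpha,\beta\in\{0,1\}^8$ have disjoint supports, $\|\alpha\|\le1$ and $\|\alpha\|+\|\beta\|\in\{0,2\}$. The copies of $A_1$ and $A_2$ that are passive at $q$ are the first and second *spare* counters of $t$. They are neither tested nor changed by $t$.

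Next, replace each transition by three consecutive ones, through two new states. The middle transition does the work and the outer two do nothing. All three inherit the spare counters. Each new state copies $h$ and $F$ from the old state to which its idle transition joins it. The runs in Proposition 3(i) and the conclusions of Proposition 3(ii) carry over.

Now no transition is a loop, and two transitions share at most one state. Let $Q$ be the set of states that occur in transitions.

### 4.2 Encoding by lists

Put $s=|Q|+8$ and $K=s+10$.

**Definition 5. (Block list)** *For $v,w\ge0$, the plain block $\langle v\rangle$ is $a^{2K+v}$, and the marked block $\langle w,v\rangle$ is $a^{K+w}\,b\,a^{K+v}$. Their contents are $v$ and $w+v$ respectively. The symbol $b$ in a marked block is its marker. A block list has the form*
$$x=b^KB_1b^KB_2\dots b^KB_sb^K,$$
*where each $B_i$ is a block. The displayed factors $b^K$ are its separators. If $y$ has blocks $B_i'$, we put $\rho(x,y)=\sum_i d(B_i,B_i')$.*

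We assign one *code block* to each state and one *counter block* to each counter. Let $\nu(x)$ be the total content of the counter blocks. The configuration $(q,n)$ is encoded by putting $\langle10\rangle$ in the code block of $q$, $\langle0\rangle$ in the other code blocks, and $\langle n_j\rangle$ in the block of counter $j$.

**Definition 6. (Track)** *The track of $t=(q,\alpha,Z,\beta,q')$ with parameter $u$ is the following path from the encoding of $(q,u+\alpha)$ to that of $(q',u+\beta)$. It has twenty code steps: ten insertions of $a$ in the block of $q'$, followed by ten deletions of $a$ in the block of $q$. For each counter $j$ with $\beta_j=1$ it also has three data steps,*
$$\langle u_j\rangle\to\langle0,u_j\rangle\to\langle1,u_j\rangle\to\langle u_j+1\rangle. \tag{2}$$
*For $\alpha_j=1$, these steps are taken in reverse. If there are six data steps, the two counters are treated one after the other, and one data step follows each of the code steps $7,\dots,12$.*

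The stages of a track, considered independently of $u$, are its *nodes*, and consecutive nodes form an *edge*. The first and last nodes are identified with the states $q$ and $q'$, and the others are *interior*. A node is *even* or *odd* according to the number of steps before it. Tracks have length 20 or 26, so all states are even.

For an interior node $p$, let $X_p$ be the set of lists that occur there as $u$ ranges over the vectors vanishing on $Z$. For a state $q$, let $X_q$ consist of the encodings of all $(q,n)$, with $n$ as the parameter.

The default mode needs one more device. To an edge $(p,p')$ of the track of $t$ we assign a counter $j(p,p')$. It is the first spare counter of $t$ if $p$ is even, and the second if $p$ is odd.

Suppose that $j$ is assigned to an edge at $p$. Then block $j$ is plain throughout $X_p$. For $w\ge0$, let $X_p^{j,w}$ be the set obtained from the lists of $X_p$ whose block $j$ is $\langle w+v\rangle$ for some $v\ge0$, by changing this block to $\langle w,v\rangle$. We call these lists *decorated*. They keep their node, their parameter and all their block contents.

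**Definition 7. (The two languages)** *Put*
$$L_{\rm str}=\bigcup_{p\text{ even}}X_p,\qquad L_{\rm def}=\bigcup_pX_p\ \cup\bigcup_{\text{edges }(p,p')}\Big(X_p^{j(p,p'),1}\cup X_{p'}^{j(p,p'),2}\Big).$$
*The sets $X_p$ and $X_p^{j,w}$ that occur in these unions are the cells of the respective language.*

A list $a^{v_0}ba^{v_1}\dots ba^{v_r}$ has the *gap vector* $(v_0,\dots,v_r)$. The lists of a cell all have the same number $r$ of symbols $b$. Their gap vectors form a box, in which each coordinate is either fixed or only bounded below.

Subsequence tests can fix $r$ and exclude symbols other than $a$ and $b$. Given these conditions, $v_i\ge v$ is equivalent to $b^ia^vb^{r-i}\sqsubseteq x$. So both languages are piecewise testable, and formulas and automata for them can be computed from $M$.

### 4.3 Distances between encodings

We first show that a path that does not respect the blocks is long.

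**Proposition 4.** *Suppose that a path between block lists $x$ and $y$ has length $\ell<\big||x|-|y|\big|+20$. Then $\ell\ge\rho(x,y)$. Moreover, the number of steps that edit a symbol $a$ is at least the sum of the absolute differences between corresponding block contents.*

*Proof.* Reversing the path if necessary, assume $|x|\le|y|$. The path then makes fewer than ten deletions. Match the symbols of $x$ that survive with their positions in $y$.

If we ignore markers, each list consists of $2s+1$ maximal runs of equal symbols, all of length at least $K$. Discard the matched pairs that involve a marker. A run of $x$ loses fewer than ten symbols to deletions, and at most $s$ to markers of $y$. As $K=s+10$, every run retains a matched symbol.

The remaining common subsequence therefore has $2s+1$ runs, and its $i$-th run must lie in the $i$-th run of $y$. So every surviving $a$ stays in its own block. This proves the second claim.

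A marker of $x$ has surviving symbols $a$ on both sides within its block. If it survives, it stays in that block too. Hence at most $K(s+1)+\sum_i\mathrm{lcs}(B_i,B_i')$ symbols survive. Since $\ell$ is at least $|x|+|y|$ minus twice the number of survivors, we get $\ell\ge\rho(x,y)$. ∎

Next we show that a change of node takes steps beyond those needed to change the counters.

**Proposition 5.** *Let $x$ and $y$ be lists, possibly decorated, at distinct nodes. Put $\eta=2$ if both nodes are even and neither list is decorated, and $\eta=1$ otherwise. One of the following holds.*

*(a) The nodes are interior to the same track, and $\rho(x,y)\ge\|u-u'\|+\eta$, where $u,u'$ are the parameters.*

*(b) Both nodes are within six steps of one state $q$ along their tracks, and $\rho(x,y)\ge\|n-n'\|+\eta$, where $n,n'$ are the vectors of counter contents.*

*(c) $\rho(x,y)\ge|\nu(x)-\nu(y)|+7$.*

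*In particular, $x\neq y$.*

*Proof.* The distance between two blocks is at least the absolute difference of their contents. It exceeds this by at least 1 if exactly one of them is marked.

Suppose first that the nodes are interior to one track, with $\gamma$ code steps and $r$ data steps between them. The code blocks contribute $\gamma$ to $\rho$. Counter block $j$ contributes at least $|u_j-u_j'|$ plus
$$0,\quad 1,\quad 0,\quad -1$$
when, respectively, $0,1,2,3$ of its data steps lie between the nodes.

These bounds follow from (2) and the opening remark, except for the pair $\langle0,u_j\rangle$, $\langle1,u_j'\rangle$. For that pair, an alignment that matches the markers costs at least $1+|u_j-u_j'|$. Any other alignment costs at least $2+|u_j-u_j'-1|$, which is no smaller.

We deduce that $\rho(x,y)-\|u-u'\|\ge1$. If $r=0$, then $\gamma\ge1$. If $r=1$, the affected block supplies the extra unit. If $r\ge2$, then $\gamma\ge r-1$, and the difference is at least $r-1-\lfloor r/3\rfloor\ge1$. When $\eta=2$ we also have
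$$\rho(x,y)\equiv|x|-|y|\equiv\|u-u'\|\pmod2,$$
so the difference is at least 2. This gives (a).

Now suppose that the nodes are not interior to one track. Say that a node *touches* $q$ if it is $q$ or is interior to a track with end $q$. If the two nodes touch no common state, their nonzero code contents lie in different blocks. The code blocks then contribute at least 20, and (c) holds.

Otherwise, let both touch $q$, and let $i$ and $i'$ be the numbers of code steps that separate them from $q$. Two different tracks at $q$ have different far ends. The code blocks of the far ends therefore contribute at least $\min\{i,10\}+\min\{i',10\}$. If this is at least 7, then (c) holds.

If it is less than 7, then $i,i'\le6$, and no data step separates either node from $q$. The sum $i+i'$ is positive, and it is even when both nodes are even. So (b) holds. ∎

### 4.4 Correctness of the reduction

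**Proposition 6.** *If $M$ halts, then $L_{\rm str}$ is strictly representable and $L_{\rm def}$ is representable by default.*

*Proof.* Let $(L,\delta)$ be $(L_{\rm str},2)$ or $(L_{\rm def},1)$. We verify the hypotheses of Proposition 1.

For a list at a state $q$ with parameter $n$, put $\varphi(x)=F(q,n)$. For a list at an interior node of the track of $(q,\alpha,Z,\beta,q')$ with parameter $u$, put
$$\varphi(x)=F(q,u+\alpha)=F(q',u+\beta).$$
This is well defined, because a list determines its node by Proposition 5, and then its parameter.

On a track we have $\|u\|\le\nu(x)\le\|u\|+2$. So in all cases $\varphi(x)=\max\{\nu(x)-\epsilon(x),T\}$ with $-1\le\epsilon(x)\le4$. A list of $L$ has total code content between 10 and 20 and at most two markers, so $|x|-\nu(x)$ lies in a fixed interval of length 12. Hence $|x|-\varphi(x)$ is bounded, and
$$|\varphi(x)-\varphi(y)|\le|\nu(x)-\nu(y)|+5\le\big||x|-|y|\big|+17. \tag{3}$$

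Consider a path of length $\ell$ between $x,y\in L$, and put $\Delta=|\varphi(x)-\varphi(y)|$. If $\ell\ge\big||x|-|y|\big|+20$, then $\ell\ge\Delta+2$ by (3). Otherwise Proposition 4 applies, and there are three cases.

*Different nodes.* Apply Proposition 5, in which $\eta\ge\delta$. By Proposition 3(ii), we have $\Delta\le\|u-u'\|$ in case (a). In case (b), we have $\Delta=|F(q,n)-F(q,n')|\le\|n-n'\|$. In case (c) we use (3). Each time, $\ell\ge\rho(x,y)\ge\Delta+\delta$.

*The same node but different cells.* This occurs only for $L_{\rm def}$. An edge entering a node and an edge leaving it are assigned different counters, since one is a copy of $A_1$ and the other a copy of $A_2$. So different cells at one node have different sets of marked blocks. With parameters $u,u'$, this gives $\ell\ge\rho(x,y)\ge\|u-u'\|+1\ge\Delta+1$.

*The same cell.* By Proposition 4, at least $\|u-u'\|\ge\Delta$ steps edit a symbol $a$. Suppose that the path leaves $L$. If it edits a symbol other than $a$, it does so at least twice, because $x$ and $y$ have equally many occurrences of each such symbol. Otherwise it is a lattice path of gap vectors that leaves a box and returns. The ends of that lattice path are at $\ell_1$ distance $\|u-u'\|$. In both situations $\ell\ge\|u-u'\|+2\ge\Delta+2$. ∎

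**Proposition 7.** *If $M$ does not halt, then $L_{\rm str}$ is not strictly representable and $L_{\rm def}$ is not representable by default.*

*Proof.* Here $T=\infty$, so Proposition 3(i) gives a run from $(c,0)$ with infinitely many swaps. Each swap adds 2 to the sum of the counters, and the other transitions preserve this sum.

For $L_{\rm str}$, follow the tracks of this run. Lists at even nodes belong to $L_{\rm str}$, and lists at odd nodes do not, by Proposition 5. Every step is thus free, while the length of the lists is unbounded. So the gain is unbounded.

For $L_{\rm def}$, consider the step along an edge $(p,p')$, and suppose that block $j=j(p,p')$ is $\langle v\rangle$. Replace this step by the following six, in which we display only the node and block $j$:
$$\begin{aligned}(p,\langle v\rangle)&\to\underline{(p,\langle0,v\rangle)}\to(p,\langle1,v\rangle)\to\underline{(p,\langle2,v\rangle)}\\&\to(p',\langle2,v\rangle)\to\underline{(p',\langle3,v\rangle)}\to(p',\langle v+3\rangle).\end{aligned}$$
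The only cell of the form $X_p^{j,w}$ has $w=1$, and the only one of the form $X_{p'}^{j,w}$ has $w=2$. By Proposition 5, the underlined lists are therefore outside $L_{\rm def}$. The others are inside it, because $j$ is not tested.

The six steps have price 3. They perform the original step and add three units to a spare counter, so the extra length exactly offsets their price. By Proposition 3(i), we can keep reaching swaps in spite of these additions. Each stretch between successive swaps contributes gain 2, and the gain is again unbounded.

Both claims now follow from Theorem 2. ∎

*Proof of Theorem 3.* Propositions 6 and 7 reduce the halting problem to representability in each mode, for both forms of input.

For recursive enumerability, Theorem 2 allows us to take $k=1$. As in the proof of Theorem 1, the sets $\{x:d_1(x,P)<d_1(x,N)\}$ and $\{x:d_1(x,P)=d_1(x,N)\}$ are effectively regular. So we can decide whether a given sample represents a given regular language, and we can try all samples in turn. ∎

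**Corollary 1.** *Fix an alphabet with at least two symbols. Among the languages representable in the relevant mode, no computable function of the size of a deterministic automaton bounds*

1. *the length of the examples needed, in either the strict or the default mode;*
2. *the number of examples needed in the strict mode with $k=1$, even if their lengths are unrestricted.*

*Proof.* A bound as in 1 would leave finitely many samples to test, contradicting Theorem 3.

For 2, let $M$ halt, and let $(P,N)$ represent $L_{\rm str}$ strictly with $k=1$. Then $P\subseteq L_{\rm str}$. By Proposition 3(i), there is a run from $(c,0)$ whose counter sum takes the values $0,2,4,\dots$ until it exceeds $T$. The number $|x|_a$ of symbols $a$ thus takes more than $T/2$ values on the encodings $x$ of its configurations.

Every step of the corresponding path crosses the border of $L_{\rm str}$. By the first part of the proof of Theorem 2, applied in both directions, the distance to the nearest example is a constant $D$ along this path. So each of these encodings is at distance exactly $D$ from some $e\in P$.

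Lists of $L_{\rm str}$ have at most $\mu=K(s+1)+1$ symbols $b$. Hence $d(x,e)=D$ implies
$$D-2\mu\le\big||x|_a-|e|_a\big|\le D.$$
One example therefore serves at most $4\mu+2$ values of $|x|_a$, and $T\le(8\mu+4)|P|$. A computable bound on the number of examples would bound the running time of every halting machine, and so decide the halting problem. ∎

## 5 Conclusions and Future Work

Under the edit distance with insertions and deletions, every nearest-neighbour classifier on lists has an exact symbolic description as a Boolean combination of subsequence patterns. With priorities on the examples, every such description arises. If ties must be irrelevant, or always favour one class, the descriptions that arise are those of bounded gain. This family is recursively enumerable but undecidable, already over two symbols. A learner that guarantees exact agreement with the distance in either of these senses cannot rely on a complete decision procedure for its hypotheses. It can instead keep a sample as a certificate, or restrict itself to a safe family such as that of Example 2.

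Several questions remain open. With unit-cost substitutions, Proposition 2 settles two of the three modes, and we have not determined whether the default mode is decidable. Our reduction uses patterns whose length depends on the machine, so it would be useful to have explicit criteria for short patterns. Finally, the proof of Theorem 2 relies mainly on the subsequence order being a well-quasi-order, which suggests a similar study for trees.
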